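\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\setlist[enumerate]{label=(\roman*),font=\normalfont}

\def\bA{\mathbf A}\def\bB{\mathbf B}\def\bC{\mathbf C}\def\bD{\mathbf D}
\def\bE{\mathbf E}\def\bF{\mathbf F}\def\bG{\mathbf G}\def\bI{\mathbf I}
\def\bL{\mathbf L}\def\bM{\mathbf M}\def\bN{\mathbf N}\def\bQ{\mathbf Q}
\def\bR{\mathbf R}\def\bS{\mathbf S}\def\bV{\mathbf V}\def\bX{\mathbf X}
\def\bY{\mathbf Y}\def\bZ{\mathbf Z}\def\bW{\boldsymbol W}
\def\be{\mathbf e}\def\bv{\mathbf v}\def\bw{\mathbf w}
\def\bx{\mathbf x}\def\by{\mathbf y}\def\vt{\tilde{\mathbf v}}
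\def\sig{\boldsymbol\sigma}\def\Sig{\boldsymbol\Sigma}
\def\Lam{\boldsymbol\Lambda}\def\Gam{\boldsymbol\Gamma}\def\Del{\boldsymbol\Delta}
\def\cM{\mathcal M}\def\cR{\mathcal R}\def\cS{\mathcal S}\def\sF{\mathscr F}
\def\E{\mathbb E}\def\dR{\mathbb R}\def\e{\varepsilon}\def\dd{\,\mathrm d}
\def\spd{\mathfrak s}\def\Spd{\mathfrak S}\def\ii{\mathrm i}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}\DeclareMathOperator{\chol}{chol}
\DeclareMathOperator{\Var}{Var}\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Exponentially fast price discovery in the multidimensional\\
Kyle model with stochastic liquidity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ekren, Nikitopoulos, and Vy construct a linear-Gaussian equilibrium of the $n$-asset Kyle model with stochastic liquidity under a martingale dual condition (MDC). With one asset, and noise volatility confined to a range of ratio $\kappa$, information enters the price at most $\kappa^2$ times as fast as in Kyle's model. We determine how badly this bound fails with $n$ assets. Among markets that satisfy MDC, the largest speed grows exponentially in $n$ for every $\kappa>1$. The growth rate has order $\exp(-\pi^2/(2\log\kappa))$ as $\kappa\downarrow1$ and is asymptotic to $2\log\kappa$ as $\kappa\to\infty$. If $\kappa\downarrow1$ and $\log\kappa\,\log n\to\ell$, the largest speed tends to $\sec^2(\ell/\pi)$ for $\ell<\pi^2/2$ and to infinity otherwise. One liquidity shock can make the insider reveal all but an exponentially small fraction of a portfolio's variance in exponentially short time. Such speeds require an exponentially ill-conditioned covariance. The same mechanism shows that MDC can fail: in a two-asset market whose volatility is bounded below, and unbounded above with all moments finite, the dual optimizer is a strict local martingale already on the first half of the trading period.

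\medskip
\noindent\textbf{Keywords:} Kyle model, stochastic liquidity, price discovery, market depth, strict local martingales, Cholesky factors

\medskip
\noindent\textbf{MSC (2020):} 91G15, 60G44, 15A60, 47B35
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

In Kyle's model \cite{kyle}, a monopolistic insider releases her information gradually, and the market maker's posterior variance falls linearly to zero. Collin-Dufresne and Fos \cite{cdf} let the volatility of noise trading be stochastic. The speed of release is then random, but a comparison principle keeps it under control: if the volatility stays in $[a,b]$, the speed is within a factor $(b/a)^2$ of Kyle's. Ekren, Mostowski, and \v Zitkovi\'c \cite{emz} extend the scalar theory to non-Gaussian values. With several Gaussian assets and constant volatility, the posterior covariance again falls linearly \cite{bcel}.

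Ekren, Nikitopoulos, and Vy \cite{env} allow both several assets and stochastic liquidity. They obtain an equilibrium under a hypothesis, the martingale dual condition (MDC), which requires the optimizer of a dual problem to be a true martingale. They observe that the scalar comparison argument has no matrix counterpart, verify MDC in cases where the data are constant or share a fixed eigenbasis, and leave open whether it holds in general. Their theorem says that the posterior covariance is positive definite before maturity, but not how small it can be.

This paper shows that the conclusion of the comparison principle is false for several assets, and measures by how much. We consider the largest speed at which any portfolio is revealed in any equilibrium of \cite{env} with $n$ assets and volatility ratio $\kappa$. It grows exponentially in $n$, however close $\kappa$ is to one. Our examples are matched by upper bounds valid for every such equilibrium. Together they give the order of the growth rate for all $\kappa$, its leading term as $\kappa\to\infty$, and the exact limiting speed as $\kappa\downarrow1$, with a transition at $\log\kappa\,\log n=\pi^2/2$. We then use the same effect to answer the question of \cite{env} in the negative. The counterexample has two assets, and it belongs to a class of markets in which commuting data always satisfy MDC.

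Apart from \cite{env}, the closest work we know concerns the Bures--Wasserstein geometry of Gaussian laws. In the limiting case where future liquidity is disclosed all at once, the matrix that governs the speed is a generalized barycenter of the possible noise covariances. Chewi, Maunu, Rigollet, and Stromme \cite[Lemmas 10 and 11]{cmrs} show that generalized barycenters preserve an upper bound on the norm and a lower bound on the determinant. Our bound $\kappa^{2n}$ is a dynamic version of their argument. Altschuler, Chewi, Gerber, and Stromme \cite[Remark 3]{acgs} show by example that a lower bound on the eigenvalues is not preserved; see also \cite[Example 13]{afham}. We use three further known ideas. Strongly anisotropic optimal transport is nearly triangular \cite{cgs}. Triangular truncation has norm of order $\log n$ \cite{kp}, as one sees from the conformal map of the disk onto a strip. Finally, the map $z\mapsto z+1/z$ links operator theory on an annulus to numerical ranges in an ellipse \cite{aly}.

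Section~\ref{sec:model} recalls the model, and section~\ref{sec:main} states the three theorems. Section~\ref{sec:tri} reduces both the examples and the upper bounds to statements about triangular matrices. Section~\ref{sec:ex} treats the commuting benchmark and describes the examples, and section~\ref{sec:econ} interprets them. The proofs are in the appendices.

\subsection{Notations}

Vectors and matrices are in boldface. We write $\cS^n_{++}$ for the real positive-definite $n\times n$ matrices, $\le$ for the Loewner order, and $\|\cdot\|$ for the Euclidean and operator norms. For $\bA\in\cS^n_{++}$, we set $\cond(\bA)=\|\bA\|\|\bA^{-1}\|$. A \emph{triangular factor} is a real lower-triangular matrix with positive diagonal, and $\chol(\bA)$ is the unique triangular factor $\bR$ with $\bR\bR^\top=\bA$. A \emph{sign matrix} is a diagonal matrix with diagonal entries $\pm1$. Throughout, $\kappa>1$ and
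\[
\e:=\log\kappa .
\]

\section{The model}\label{sec:model}

\subsection{Informal description}

The values $\vt\sim\mathcal N(\mathbf p_0,\bC)$ of $n$ assets are announced at time $T$. An insider knows $\vt$ from the start and holds the position $\boldsymbol X_t$. Noise traders submit the orders $\sig_t\dd\boldsymbol B_t$, where $\sig$ is driven by a public Brownian motion $\bW$. The $n$-dimensional Brownian motions $\boldsymbol B,\bW$ and the vector $\vt$ are independent. The market maker's filtration $\sF^M$ is generated by $\bW$ and the total order flow $\boldsymbol Y=\boldsymbol X+\int\sig\dd\boldsymbol B$. In equilibrium, the price is $\boldsymbol P_t=\E[\vt\mid\sF^M_t]$, and the insider maximizes her expected profit given the pricing rule.

\subsection{Probabilistic set-up and definitions}

A \emph{market} consists of a horizon $T>0$, a matrix $\bC\in\cS^n_{++}$, and an $\sF^{\bW}$-progressive process $\sig$ with values in $\cS^n_{++}$ and $\E\int_0^T\|\sig_t\|^2\dd t<\infty$. It has \emph{volatility ratio} $\kappa$ if $a\bI\le\sig_t\le\kappa a\bI$ for some constant $a>0$. Martingales are taken with respect to $\sF^{\bW}$, so they are continuous. Let $\cM$ be the set of $\cS^n_{++}$-valued martingales on $[0,T]$, and let
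\[
g(\bM)=\frac12\tr(\bC\bM_0)+\frac12\,\E\int_0^T\tr(\sig_t^2\bM_t^{-1})\dd t .
\]

\begin{definition}[{\cite[Definition 3.1]{env}}]
A market satisfies \emph{MDC} if $g$ has a minimizer $\bM$ over $\cM$ such that, for each bounded symmetric martingale $\bN$, we have $\bM+\delta\bN\in\cM$ whenever $|\delta|$ is small enough.
\end{definition}

Given a process $\bM$, called the market depth, we always write
\[
\Lam_t=\bM_t^{-1},\qquad \Sig_t=\bC-\int_0^t\Lam_s\sig_s^2\Lam_s\dd s .
\]

\begin{theorem}[{\cite[Theorem 3.3 and Proposition 4.4]{env}}]\label{thm:env}
Under MDC, the minimizer satisfies
\begin{equation}\label{eq:terminal}
\int_0^T\Lam_t\sig_t^2\Lam_t\dd t=\bC\qquad\text{a.s.}
\end{equation}
The price $\boldsymbol P_t=\mathbf p_0+\int_0^t\Lam_s\dd\boldsymbol Y_s$ and the strategy $\mathrm d\boldsymbol X_t=\sig_t^2\Lam_t\Sig_t^{-1}(\vt-\boldsymbol P_t)\dd t$ form an equilibrium, in which $\Var(\vt\mid\sF^M_t)=\Sig_t$.
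\end{theorem}

\begin{definition}[Speed of price discovery]
Let $\bM\in\cM$ satisfy \eqref{eq:terminal}. The \emph{speed} at time $t<T$ is
\[
\spd_t=(T-t)\max_{\by\ne\mathbf 0}\frac{\by^\top\Lam_t\sig_t^2\Lam_t\by}{\by^\top\Sig_t\by}.
\]
We denote by $\Spd_n(\kappa)$ the supremum of the $\mathrm dt\otimes\mathrm d\mathbb P$-essential supremum of $\spd$, taken over all $n$-asset markets that have volatility ratio $\kappa$ and satisfy MDC.
\end{definition}

The quotient is the relative rate at which the posterior variance of the portfolio $\by$ decreases. Substituting $\by=\bM_t\bx$ gives
\begin{equation}\label{eq:G}
\spd_t=\lambda_{\max}(\bG_t^{-1}\sig_t^2),\qquad \bG_t:=\frac{\bM_t\Sig_t\bM_t}{T-t}.
\end{equation}
If $\sig$ is constant, then $\bG_t=\sig^2$ and $\spd\equiv1$. For $n=1$, $(T-t)\bG_t$ is the process $G$ of \cite{cdf}, and their comparison bound gives $\kappa^{-2}\le\spd_t\le\kappa^2$. Multiplying $\sig$ and $\bM$ by the same constant changes neither $\Sig$ nor $\spd$. A market with volatility ratio $\kappa$ may therefore be \emph{normalized} so that $\kappa^{-1}\bI\le\sig_t^2\le\kappa\bI$.

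\section{Main results}\label{sec:main}

Let $\gamma_-(\kappa)$ and $\gamma_+(\kappa)$ be the lower and upper limits of $n^{-1}\log\Spd_n(\kappa)$ as $n\to\infty$.

\begin{theorem}[The largest speed]\label{thm:speed}
\leavevmode
\begin{enumerate}
\item For every $\kappa>1$,
\[
0<2\log\coth\frac{\pi^2}{4\log\kappa}\le\gamma_-(\kappa)\le\gamma_+(\kappa)\le2\log\kappa .
\]
\item For $1<\kappa\le\sqrt e$,
\[
4\,e^{-\pi^2/(2\log\kappa)}\le\gamma_-(\kappa)\le\gamma_+(\kappa)\le500\,e^{-\pi^2/(2\log\kappa)} .
\]
\item As $\kappa\to\infty$, $\gamma_\pm(\kappa)=2\log\kappa-O(\sqrt{\log\kappa})$.
\item If $\kappa_n\downarrow1$ and $\log\kappa_n\,\log n\to\ell\in[0,\infty]$, then
\[
\lim_{n\to\infty}\Spd_n(\kappa_n)=
\begin{cases}\sec^2(\ell/\pi),&\ell<\pi^2/2,\\ \infty,&\ell\ge\pi^2/2.\end{cases}
\]
\end{enumerate}
\end{theorem}

By (i)--(iii), both growth rates are within absolute constant factors of $(1+\log\kappa)e^{-\pi^2/(2\log\kappa)}$ for all $\kappa>1$. The next theorem shows that an exponential speed can occur with probability one, and can last until almost nothing about a portfolio is left to learn.

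\begin{theorem}[Almost immediate revelation]\label{thm:flash}
Let $\kappa>1$ and $\tanh\frac{\pi^2}{4\log\kappa}<\rho<1$. There is a constant $A=A(\kappa,\rho)$ with the following property. For all large $n$, there is an $n$-asset market with $T=1$ and volatility ratio $\kappa$ that satisfies MDC and in which, with $\tau=\rho^n$:
\begin{enumerate}
\item $\sig_t=\bI$ up to a deterministic date in $(\tau,2\tau)$, and $\sig$ is constant in time after that date;
\item for some deterministic $\by\neq\mathbf 0$,
\[
\Var(\by^\top\vt\mid\sF^M_\tau)\le\rho^n\Var(\by^\top\vt)\qquad\text{a.s.};
\]
\item $\cond(\bC)\le A^n$.
\end{enumerate}
\end{theorem}

An exponential speed is impossible without an exponential condition number; see Proposition~\ref{prop:upper}(i).

When the volatility has no upper bound, two assets suffice to make the speed unbounded. This can destroy the martingale property of the depth.

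\begin{theorem}[Failure of MDC]\label{thm:mdc}
There is a two-asset market with the following properties.
\begin{enumerate}
\item On $[0,T/2]$, $\frac12\bI\le\sig_t\le\bI$. On $(T/2,T]$, $\sig_t$ equals an $\sF^{\bW}_{T/2}$-measurable matrix $\bS\ge\bI$ with $\E\|\bS\|^p<\infty$ for every $p\ge1$.
\item Among $\cS^2_{++}$-valued local martingales, $g$ has a unique minimizer $\bM$. It satisfies \eqref{eq:terminal} and $\bM\ge\frac12\bI$, but $\E\bM_{T/2}\ne\bM_0$.
\item The infimum of $g$ over $\cM$ equals $g(\bM)$ and is not attained. In particular, MDC fails.
\end{enumerate}
\end{theorem}

Every market that satisfies (i) and has a fixed common eigenbasis satisfies MDC (Proposition~\ref{prop:commuting}), so the failure is caused by noncommutativity. Theorem~\ref{thm:mdc} concerns the hypothesis of Theorem~\ref{thm:env}; it does not assert that this market has no equilibrium.

Theorems~\ref{thm:speed} and~\ref{thm:flash} are proved in appendix~\ref{app:speed}, and Theorem~\ref{thm:mdc} in appendix~\ref{app:mdc}.

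\section{The triangular construction}\label{sec:tri}

The statements of this section are proved in appendix~\ref{app:tri}.

\subsection{From triangular matrices to markets}

In each example we choose the depth first and then fit $\bC$ and $\sig$ to it. This is justified by a converse to the first-order condition \eqref{eq:terminal}.

\begin{lemma}\label{lem:verify}
Let $\bM$ be an $\cS^n_{++}$-valued local martingale that satisfies \eqref{eq:terminal} and
\begin{equation}\label{eq:slack}
\tr(\bC\bM_0)=\E\int_0^T\tr(\sig_t^2\Lam_t)\dd t .
\end{equation}
Then $\bM$ is the unique minimizer of $g$ among $\cS^n_{++}$-valued local martingales. For $\bM\in\cM$, \eqref{eq:slack} follows from \eqref{eq:terminal}; if in addition $\bM\ge c\bI$ for a constant $c>0$, then MDC holds.
\end{lemma}

The depth must be symmetric, and it evolves by averaging. The following linear map makes triangular matrices into symmetric ones when the variances of the assets are widely separated. For $0<q<1$, let $\bD=\diag(1,q,\dots,q^{n-1})$. For lower-triangular $\bL$, define
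\[
\Phi_q(\bL)_{ij}=\begin{cases}L_{ij},&i\ge j,\\ q^{j-i}L_{ji},&i<j.\end{cases}
\]

\begin{lemma}\label{lem:sym}
The matrix $\Phi_q(\bL)\bD^{-1}$ is symmetric, and
\[
\|\Phi_q(\bL)-\bL\|\le\frac{q}{1-q}\|\bL\|,\qquad
\Phi_q(\bL)\bD^{-1}\ge\Big(\min_iL_{ii}-\frac{2\sqrt q}{1-\sqrt q}\|\bL\|\Big)\bD^{-1}.
\]
\end{lemma}

\subsection{From markets to triangular matrices}

In the other direction, no assumption on the variances is needed. Every equilibrium of Theorem~\ref{thm:env} with a finite volatility ratio has an exact triangular structure in a suitable basis.

\begin{proposition}\label{prop:tri}
In a normalized market with volatility ratio $\kappa$, let $\bM\in\cM$ satisfy \eqref{eq:terminal}, and fix $t<T$. Almost surely, there are triangular factors $\bR,\bQ$ such that $\bG_t$ is orthogonally similar to $\bR\bR^\top$, $R_{ii}Q_{ii}\ge1$ for all $i$, $\|\bR\|\le\sqrt\kappa$, $\|\bQ\|\le\sqrt\kappa$, and
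\begin{equation}\label{eq:joint}
\big\|e^{-\ii\phi}\bR^\top+e^{\ii\phi}\bQ\big\|^2\le\kappa+\kappa^{-1}+2\cos2\phi,\qquad\phi\in\dR .
\end{equation}
\end{proposition}

Inequality \eqref{eq:joint} places the numerical range of $(\bR+\bQ)/2$ in an ellipse with foci $\pm1$, which is thin when $\kappa$ is near one. Harnack's inequality then gives the second part of the next proposition.

\begin{proposition}\label{prop:upper}
In a market with volatility ratio $\kappa$, let $\bM\in\cM$ satisfy \eqref{eq:terminal}, and fix $t<T$. The following hold almost surely.
\begin{enumerate}
\item Every eigenvalue of $\bG_t^{-1}\sig_t^2$ is at least $\kappa^{-2}$, and
$\spd_t\le\min\{\kappa^{2n},\ \kappa^2\cond(\Sig_t)^{1/2}\}$.
\item Let $\e\le1$, $0<r<1$, and $\theta=\frac\e\pi\log\frac{10}{1-r}$. If $\theta<\pi/2$ and $\cos\theta>\sinh(\e/2)$, then
\[
\spd_t\le\frac{\kappa\,r^{-2(n-1)}}{(\cos\theta-\sinh(\e/2))^2}.
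\]
\end{enumerate}
\end{proposition}

Thus the scalar lower bound on the speed holds for every portfolio in every dimension. Only the upper bound is lost.

\section{Verification and examples}\label{sec:ex}

\subsection{Common eigenbasis}

\begin{proposition}\label{prop:commuting}
Suppose that $\bC$ and all $\sig_t$ are diagonal in one deterministic orthonormal basis.
\begin{enumerate}
\item If the market has volatility ratio $\kappa$ and satisfies MDC, then $\spd_t\le\kappa^2$.
\item If $\sig$ is as in Theorem~\ref{thm:mdc}(i), then MDC holds.
\end{enumerate}
\end{proposition}

This is the theory of \cite{cdf} applied in each coordinate. A proof is included in appendix~\ref{app:commuting}.

\subsection{One liquidity shock}

The functions $\exp(\pm\frac{2\e}{\pi}\arctan z)$ have modulus between $\kappa^{-1/2}$ and $\kappa^{1/2}$ on the unit disk, so their triangular Toeplitz matrices are well conditioned. Their average vanishes at $z=\ii\tanh(\pi^2/(4\e))$, so the average of the two matrices is almost singular. We let a public coin toss decide which of them describes future liquidity.

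\begin{proposition}\label{prop:one}
Let $0<\e_0<\e$ and $0<r<1$. There is $q=q(\e,\e_0,r)\in(0,1)$ with the following property. For every $n$ and every $\tau\in(0,\frac12]$, there is an $n$-asset market with $T=1$ and volatility ratio $\kappa$ that satisfies MDC and Theorem~\ref{thm:flash}(i), has $\cond(\bC)\le8q^{-2(n-1)}$, and has a deterministic, constant depth on $[0,\tau]$. In this market,
\begin{equation}\label{eq:Gone}
(1-t)\bG_t=(\tau-t)\bI+(1-\tau)\bG_\tau,\qquad0\le t\le\tau,
\end{equation}
and
\begin{equation}\label{eq:small}
\lambda_{\min}(\bG_\tau)^{1/2}\le\Big|\cos\Big(\frac{\e_0}\pi\log\frac{1+r}{1-r}\Big)\Big|+\frac{\sqrt\kappa\,r^n}{\sqrt{1-r^{2n}}}.
\end{equation}
\end{proposition}

The proof is in appendix~\ref{app:one}.

\subsection{Repeated liquidity shocks}

For large $\kappa$, Proposition~\ref{prop:one} is far from the bound $\kappa^{2n}$. To close the gap we alternate public news with short bursts of noise trading. News averages the triangular factors $\bR$, while the passage of time averages the matrices $\bR\bR^\top$. Iterating the two operations produces a long bidiagonal block with bounded diagonal and subdiagonal $\kappa^{1-o(1)}$.

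\begin{proposition}\label{prop:many}
As $\kappa\to\infty$, $\gamma_-(\kappa)\ge2\log\kappa-O(\sqrt{\log\kappa})$.
\end{proposition}

The proof is in appendix~\ref{app:many}.

\subsection{Two assets with unbounded volatility}

The inverse of $\bL=\left(\begin{smallmatrix}p&0\\p^2&p\end{smallmatrix}\right)$ stays bounded as $p\to\infty$, but the inverse of $p^{-1}\bL+(1-p^{-1})\bI$ has norm of order $p$. An unlikely liquidity boom can therefore cause a speed of order $p^2$. The market of Theorem~\ref{thm:mdc} strings together infinitely many such chances. Each stage ends the sequence with probability $\frac12$. If the sequence never ended, the second asset would be fully revealed at time $T/2$. That event has probability zero, but the depth grows fast enough along it to carry away part of the mean of $\bM$.

\section{Economic interpretation}\label{sec:econ}

The matrix $\bG_t$ is the constant noise covariance that would justify the current price impact, given the current posterior. The insider spends her information quickly in directions where present noise is large compared with $\bG_t$. With one asset, $\bG_t$ lies between the smallest and the largest possible noise variance. With many assets, it can be far below the noise covariance of every scenario.

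Almost immediate revelation is familiar from competition between insiders \cite{hs}. In Theorem~\ref{thm:flash} it is chosen by a risk-neutral monopolist, before any news about liquidity has arrived. For instance, take $\kappa=4$ and $n=500$. Then \eqref{eq:small} allows $\lambda_{\min}(\bG_\tau)<10^{-24}$, so all but $10^{-12}$ of a portfolio's variance is revealed within $10^{-12}$ of the trading period. The effect needs portfolios of very different variances, as arise when some assets nearly replicate others. These are worst cases, and we make no claim about typical markets.

\section{Conclusion}

The results of \cite{env} cannot be strengthened in two ways that the scalar theory suggests. First, MDC does not hold for all data, even with two assets and a volatility that is bounded below and has all moments. Second, under MDC the speed of price discovery has no bound in terms of the volatility ratio that is subexponential in the number of assets. Theorem~\ref{thm:speed} gives the order of the growth rate and the exact transition for small liquidity risk. We have not determined the growth rate exactly for fixed $\kappa$.

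\appendix

\section{Proofs for the triangular construction}\label{app:tri}

\begin{proof}[Proof of Lemma~\ref{lem:verify}]
Put $\bA_t=\Lam_t\sig_t^2\Lam_t$, and let $v$ be the common value in \eqref{eq:slack}, so that $g(\bM)=v$. Let $\bN$ be an $\cS^n_{++}$-valued local martingale. By \eqref{eq:terminal}, $\Sig\ge\mathbf 0$. Hence
\begin{equation}\label{eq:locmart}
\tr(\Sig_t\bN_t)+\int_0^t\tr(\bA_s\bN_s)\dd s
\end{equation}
is a nonnegative local martingale, and $\E\int_0^T\tr(\bA_t\bN_t)\dd t\le\tr(\bC\bN_0)$. The identity
\begin{equation}\label{eq:inverse}
\bN^{-1}=2\Lam-\Lam\bN\Lam+(\bN^{-1}-\Lam)\bN(\bN^{-1}-\Lam)
\end{equation}
now gives
\[
g(\bN)\ge v+\frac12\,\E\int_0^T\tr\big(\sig_t(\bN_t^{-1}-\Lam_t)\bN_t(\bN_t^{-1}-\Lam_t)\sig_t\big)\dd t .
\]
The last term is positive unless $\bN=\bM$. If $\bM\in\cM$, then
\[
\E\int_0^T\tr(\bA_t\bM_t)\dd t=\E\int_0^T\tr(\bA_t\bM_T)\dd t=\tr(\bC\bM_0),
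\]
which is \eqref{eq:slack}. If also $\bM\ge c\bI$, small bounded perturbations of $\bM$ stay in $\cM$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
The $k$th superdiagonal of $\Phi_q(\bL)$ has norm at most $q^k\|\bL\|$, which gives the first bound. The matrix $\bD^{1/2}\Phi_q(\bL)\bD^{-1/2}$ is symmetric, with entries $q^{(i-j)/2}L_{ij}$ for $i\ge j$. Its off-diagonal part has norm at most $2\sum_{k\ge1}q^{k/2}\|\bL\|$. Multiplying on both sides by $\bD^{-1/2}$ gives the rest.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tri}]
For a matrix process $\bX$, write $\langle\bX\rangle=(T-t)^{-1}\E[\int_t^T\bX_s\dd s\mid\sF^{\bW}_t]$. Abbreviate
\[
\bM=\bM_t,\qquad\bV=\Sig_t/(T-t),\qquad\bN=\langle\Lam\rangle .
\]
By \eqref{eq:terminal}, $\Sig_t=\int_t^T\Lam_s\sig_s^2\Lam_s\dd s$. So $\bV$ is positive definite and $\langle\Lam\sig^2\Lam\rangle=\bV$. In particular $\langle\Lam^2\rangle\le\kappa\bV$, and $\bN$ is finite. Since $\int_0^T\|\Lam_s\sig_s^2\Lam_s\|\dd s\le\tr\bC$ and $\bM_T$ is integrable, Fubini's theorem and the martingale property give
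\[
\Sig_t\bM=\E\Big[\int_t^T\Lam_s\sig_s^2\Lam_s\bM_T\dd s\Bigm|\sF^{\bW}_t\Big]
=\E\Big[\int_t^T\Lam_s\sig_s^2\dd s\Bigm|\sF^{\bW}_t\Big].
\]
That is, $\langle\Lam\sig^2\rangle=\bV\bM$. Therefore, almost surely,
\begin{equation}\label{eq:gram}
\begin{pmatrix}\bV&\bV\bM&\bN\\ \bM\bV&\langle\sig^2\rangle&\bI\\ \bN&\bI&\langle\sig^{-2}\rangle\end{pmatrix}
=\left\langle\begin{pmatrix}\Lam\sig\\ \sig\\ \sig^{-1}\end{pmatrix}
\begin{pmatrix}\Lam\sig\\ \sig\\ \sig^{-1}\end{pmatrix}^{\!\top}\right\rangle\ge\mathbf 0 .
\end{equation}
By \eqref{eq:inverse}, $\Lam_s\ge2\bM^{-1}-\bM^{-1}\bM_s\bM^{-1}$, and so $\bN\ge\bM^{-1}$ almost surely. Fix a sample point at which these relations hold. The rest of the proof is linear algebra.

The matrix $\bM\bN$ is similar to $\bM^{1/2}\bN\bM^{1/2}\ge\bI$, so its eigenvalues are real and at least one. By Schur's theorem, it is lower triangular in some real orthonormal basis. Work in that basis, and put
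\[
\bR=\chol(\bM\bV\bM),\qquad\bQ=\bR^{-1}\bM\bN .
\]
Then $\bQ$ is lower triangular and $R_{ii}Q_{ii}=(\bM\bN)_{ii}\ge1$. We have $\bV^{-1}=(\bR^{-1}\bM)^\top(\bR^{-1}\bM)$ and $\bR^{-1}\bM(\bV\bM\bx+\bN\by)=\bR^\top\bx+\bQ\by$. Positivity of the Schur complement of $\bV$ in \eqref{eq:gram} thus says that
\[
\|\bR^\top\bx+\bQ\by\|^2\le\bx^*\langle\sig^2\rangle\bx+\by^*\langle\sig^{-2}\rangle\by+2\re\bx^*\by,
\qquad\bx,\by\in\mathbb C^n .
\]
Taking $\by=\mathbf 0$ or $\bx=\mathbf 0$ bounds $\|\bR\|$ and $\|\bQ\|$. Taking $(\bx,\by)=(e^{-\ii\phi}\bw,e^{\ii\phi}\bw)$ and using $\sig^2+\sig^{-2}\le(\kappa+\kappa^{-1})\bI$ gives \eqref{eq:joint}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Normalize the market and keep the notation of the preceding proof. By \eqref{eq:G},
\begin{equation}\label{eq:sR}
\spd_t\le\kappa\|\bG_t^{-1}\|=\kappa\|\bR^{-1}\|^2 .
\end{equation}

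(i) We have $\bG_t\le\kappa\bI\le\kappa^2\sig_t^2$, which is the lower bound. Next, $\det\bR\ge1/\det\bQ\ge\kappa^{-n/2}$. Hence $\|\bR^{-1}\|\le\|\bR\|^{n-1}/\det\bR\le\kappa^{n-1/2}$, and $\spd_t\le\kappa^{2n}$. Finally, $\bN^2\le\langle\Lam^2\rangle\le\kappa\bV$. The square root is operator monotone, so $\bM^{-1}\le\bN\le\sqrt\kappa\,\bV^{1/2}$. It follows that
\[
\|\bG_t^{-1}\|^{1/2}=\big\|\bV^{-1/4}\,(\bV^{-1/4}\bM^{-1}\bV^{-1/4})\,\bV^{1/4}\big\|\le\sqrt\kappa\,\cond(\bV)^{1/4}.
\]

(ii) \emph{Step 1: a map of the disk into an ellipse.} For lower-triangular $\bX$, let $\bX(z)$ be the lower-triangular matrix polynomial with entries $z^{i-j}X_{ij}$. For $z\ne0$, it is the conjugate of $\bX$ by $\diag(1,z,\dots,z^{n-1})$, which is unitary when $|z|=1$. Fix a unit vector $\bx\in\mathbb C^n$ and set
\[
h(z)=\tfrac12\,\bx^*(\bR(z)+\bQ(z))\bx,\qquad d(z)=\tfrac12\re\bx^*(\bR(z)-\bQ(z))\bx .
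\]
The open ellipse $\mathcal E=\{\cos w:|\im w|<\e/2\}$ has semi-axes $\cosh(\e/2)$ and $\sinh(\e/2)$. Its support function in the direction $\phi$ is $\frac12(\kappa+\kappa^{-1}+2\cos2\phi)^{1/2}$. For any $\bw\in\mathbb C^n$,
\[
\re\big(e^{\ii\phi}\bw^*(\bR+\bQ)\bw\big)=\re\bw^*(e^{-\ii\phi}\bR^\top+e^{\ii\phi}\bQ)\bw .
\]
So \eqref{eq:joint} gives $h(z)\in\overline{\mathcal E}$ for $|z|=1$. The case $\phi=\pi/2$ of \eqref{eq:joint} reads $\|\bR^\top-\bQ\|\le2\sinh(\e/2)$, and it gives $|d(z)|\le\sinh(\e/2)$ for $|z|=1$. By the maximum principle, both conclusions hold for $|z|\le1$. Moreover, $h(0)=\frac12\sum_i|x_i|^2(R_{ii}+Q_{ii})\ge1$.

\emph{Step 2: $\re h(r)\ge\cos\theta$.} This is clear if $h$ is constant. Otherwise $h$ maps the open disk into $\mathcal E$. On the strip $|\im w|<\e/2$, define
\[
\Theta(w)=\sum_{k\in\mathbb Z}\frac1{\cosh(\pi(w-2\pi k)/\e)} .
\]
The series converges locally uniformly, and each term has positive real part. The sum is even and $2\pi$-periodic, so $\Theta(w)=\Psi(\cos w)$ for a holomorphic function $\Psi$ on $\mathcal E$; the singularities at $\pm1$ are removable. Write $h(0)=\cos(\ii s)$ with $0\le s<\e/2$. The term $k=0$ shows that $\re\Psi(h(0))\ge\sec(\pi s/\e)\ge1$. By Harnack's inequality,
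\[
\re\Psi(h(r))\ge\frac{1-r}{1+r}\ge\frac{1-r}2 .
\]
Now write $h(r)=\cos(u+\ii v)$ with $0\le u\le\pi$ and $|v|<\e/2$. We use $|\cosh w|\ge|\sinh\re w|$, and $\sinh(\alpha+\beta)\ge e^\beta\sinh\alpha$ for $\alpha,\beta\ge0$. If $u>0$, these give
\[
|\Theta(u+\ii v)|\le\sum_{k\ge0}\frac2{\sinh(\pi(u+2\pi k)/\e)}
\le\frac{2}{(1-e^{-2\pi^2/\e})\sinh(\pi u/\e)}\le\frac9{4\sinh(\pi u/\e)} .
\]
Hence $e^{\pi u/\e}\le1+2\sinh(\pi u/\e)\le10/(1-r)$. So $u\le\theta<\pi/2$ in all cases, and $\re h(r)=\cos u\cosh v\ge\cos\theta$.

\emph{Step 3: conclusion.} For every unit vector $\bx$,
\[
\re\bx^*\bR(r)\bx=\re h(r)+d(r)\ge\cos\theta-\sinh(\e/2).
\]
Thus $\|\bR(r)^{-1}\|\le(\cos\theta-\sinh(\e/2))^{-1}$. Undoing the diagonal conjugation gives $\|\bR^{-1}\|\le r^{-(n-1)}\|\bR(r)^{-1}\|$, and \eqref{eq:sR} completes the proof.
\end{proof}

\section{Proofs for the speed of price discovery}\label{app:speed}

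\subsection{One liquidity shock}\label{app:one}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
\emph{Step 1: two Toeplitz matrices.} Let $b_0=e^{\e_0/2}<\sqrt\kappa$, and on the unit disk let
\[
f_\pm(z)=\exp\Big(\pm\frac{2\e_0}\pi\arctan z\Big),\qquad f=\frac{f_++f_-}2=\sum_{k\ge0}c_kz^k .
\]
Since $|\re\arctan z|<\pi/4$, all three functions are bounded by $b_0$. They have real Taylor coefficients, and $f$ is even. Let $\bL_\pm$ and $\bL$ be their $n\times n$ lower-triangular Toeplitz matrices, so that $L_{ij}=c_{i-j}$ for $i\ge j$. These matrices have unit diagonal. They are compressions of multiplication operators on the Hardy space $H^2$, so their norms are at most $b_0$. As $\bL_+\bL_-=\bI$, the singular values of $\bL_\pm$ lie in $[b_0^{-1},b_0]$.

Put $z=\ii r$ and $\bx=(1,z,\dots,z^{n-1})^\top$. The sequence $(z^j)_{j\ge0}$ is an eigenvector of the transpose of the infinite Toeplitz matrix of $f$, with eigenvalue
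\[
f(z)=\cos\Big(\frac{\e_0}\pi\log\frac{1+r}{1-r}\Big).
\]
The part of that sequence omitted from $\bx$ has norm $r^n(1-r^{2n})^{-1/2}\|\bx\|$. Therefore
\begin{equation}\label{eq:approx}
\|\bL^\top\bx\|\le\Big(|f(z)|+\frac{b_0r^n}{\sqrt{1-r^{2n}}}\Big)\|\bx\| .
\end{equation}

\emph{Step 2: symmetrization.} Let $q<r$. The $j$th coordinate of $(\Phi_q(\bL)-\bL)^\top\bx$ is $\delta_jx_j$, where
\[
\delta_j=\sum_{k=1}^{j-1}c_k(q/z)^k .
\]
This number is real because $f$ is even, and $|\delta_j|\le b_0q/(r-q)$. Put $\Del=\diag(\delta_1,\dots,\delta_n)$ and
\[
\bR_\pm=\Phi_q(\bL_\pm-\Del),\qquad\bM_\pm=\bR_\pm\bD^{-1},\qquad
\bar\bR=\frac{\bR_++\bR_-}2,\qquad\bar\bM=\frac{\bM_++\bM_-}2 .
\]
By the choice of $\Del$, we have $\bar\bR^\top\bx=\bL^\top\bx$. By Lemma~\ref{lem:sym}, we can fix $q$, depending only on $\e,\e_0,r$, so that $\bM_\pm\ge\frac12\bI$ and the singular values of $\bR_\pm$ lie in the open interval $(\kappa^{-1/2},\kappa^{1/2})$.

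\emph{Step 3: the market.} Let $0<\eta<\tau$. Let $\bM_1$ be $\bM_+$ or $\bM_-$ according to the sign of $W^1_{\tau+\eta}-W^1_\tau$, and let $\bM_t=\E[\bM_1\mid\sF^{\bW}_t]$. Then $\bM\ge\frac12\bI$, $\bM=\bar\bM$ on $[0,\tau]$, and $\bM=\bM_1$ on $[\tau+\eta,1]$. Set
\[
\bC=\tau\bar\bM^{-2}+(1-\tau)\bD^2,\qquad\sig_t=\bI\quad\text{for }t\le\tau+\eta .
\]
Then $\Sig_\tau=(1-\tau)\bD^2$ and $\|\Sig_{\tau+\eta}-\Sig_\tau\|\le4\eta$. For $t>\tau+\eta$, set
\[
\sig_t^2=\frac{\bM_1\Sig_{\tau+\eta}\bM_1}{1-\tau-\eta}.
\]
On the event $\{\bM_1=\bM_\pm\}$, this equals $\bR_\pm\bR_\pm^\top+O(\eta)$, uniformly in the sample point. For $\eta$ small enough, depending on $n$, the market is therefore well defined and has volatility ratio $\kappa$. Identity \eqref{eq:terminal} holds by construction, so Lemma~\ref{lem:verify} gives MDC with minimizer $\bM$.

For $t\le\tau$ we have $\Sig_t=(\tau-t)\bar\bM^{-2}+(1-\tau)\bD^2$. This gives \eqref{eq:Gone} with $\bG_\tau=\bar\bR\bar\bR^\top$, and \eqref{eq:small} follows from \eqref{eq:approx}. Finally, $\frac12q^{2(n-1)}\bI\le\bC\le4\bI$.
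\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flash}]
Choose $\e_0<\e$ such that $r:=\tanh(\pi^2/(4\e_0))<\rho$, and apply Proposition~\ref{prop:one} with $\tau=\rho^n$. This gives (i) and (iii). The cosine in \eqref{eq:small} vanishes, so $\lambda:=\lambda_{\min}(\bG_\tau)\le\rho^{2n}$ for large $n$. Let $\bx$ be a real unit eigenvector for $\lambda$, and put $\by=\bM_0\bx$. By \eqref{eq:Gone},
\[
\frac{\by^\top\Sig_\tau\by}{\by^\top\bC\by}=\frac{(1-\tau)\lambda}{\tau+(1-\tau)\lambda}\le\frac\lambda\tau\le\rho^n .\qedhere
\]
\end{proof}

\subsection{Repeated liquidity shocks}\label{app:many}

Let $K=\kappa/12$ be large, and put $a=\frac13$ and $b=4K$, so that $b/a=\kappa$.

\begin{definition}
A \emph{plan} is a pair $(\bL_t,\bS_t)_{0\le t\le1}$ of $n\times n$ matrix processes, progressive in the filtration of a scalar Brownian motion, with the following properties. The process $\bL$ is a martingale of triangular factors, and $\bL,\bL^{-1}$ are bounded. The matrices $\bS_t$ are symmetric, with spectrum in a fixed compact subset of $(a^2,b^2)$. Finally,
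\begin{equation}\label{eq:plan}
\int_0^1\bL_t^{-1}\bS_t\bL_t^{-\top}\dd t=\bI\qquad\text{a.s.}
\end{equation}
We denote by $\cR_n$ the set of initial values $\bL_0$ of plans.
\end{definition}

\begin{lemma}\label{lem:plans}
\leavevmode
\begin{enumerate}
\item $\cR_n$ contains every triangular factor with singular values in $(a,b)$, and is invariant under conjugation by sign matrices. If $\bR\in\cR_n$ and $\bR'\in\cR_m$, then $\bR\oplus\bR'\in\cR_{n+m}$, also when the two sets of coordinates are interleaved with their orders preserved.
\item $\cR_n$ is convex.
\item If $\bR\in\cR_n$, $0<u<1$, and $\bS$ is symmetric with spectrum in $(a^2,b^2)$, then $\cR_n$ contains $\chol((1-u)\bR\bR^\top+u\bS)$.
\item If $\bR\in\cR_n$, then $\Spd_n(\kappa)\ge a^2\|\bR^{-1}\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), take the constant plan $(\bR,\bR\bR^\top)$, conjugate a plan, or take the direct sum of two plans driven by the same Brownian motion. Below, \emph{running a plan on $[u,1]$} means rescaling its time linearly and driving it by the rescaled Brownian increments after time $u$. It then contributes $(1-u)\bI$ to the integral in \eqref{eq:plan}.

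(ii) Let $\bR,\bR'\in\cR_n$ and $0<\vartheta<1$. Choose an event of probability $\vartheta$ that is decided by time $\eta$. Let $\bL_\eta$ equal $\bR$ on this event and $\bR'$ off it. On $[0,\eta]$, let $\bL$ be the martingale with this terminal value, and let $\bS_t=ab\bI$. On $[\eta,1]$, run a plan that starts at $\bL_\eta$. Both $\bL$ and $\bL^{-1}$ are bounded uniformly in $\eta$. The integral in \eqref{eq:plan} equals $\bI-\bE$, where $\bE$ is symmetric, known at time $\eta$, and uniformly $O(\eta)$. Adding $\bL_t\bE\bL_t^\top/(1-\eta)$ to $\bS_t$ for $t>\eta$ restores \eqref{eq:plan}. For small $\eta$, the result is a plan that starts at $\vartheta\bR+(1-\vartheta)\bR'$.

(iii) Keep the pair equal to $(\bR,\bS)$ on $[0,u]$, and then run a plan that starts at $\bR$. The integral equals the deterministic matrix $u\bR^{-1}\bS\bR^{-\top}+(1-u)\bI$. Let $\bF$ be its Cholesky factor. Then $(\bL_t\bF,\bS_t)$ is a plan, and $(\bR\bF)(\bR\bF)^\top=u\bS+(1-u)\bR\bR^\top$.

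(iv) Given a plan that starts at $\bR$ and is driven by $W^1$, put $\tilde\bL_t=\Phi_q(\bL_t)$ and
\[
T=1,\qquad\bC=\bD^2,\qquad\bM_t=\tilde\bL_t\bD^{-1},\qquad
\sig_t^2=\tilde\bL_t\bL_t^{-1}\bS_t\bL_t^{-\top}\tilde\bL_t^\top .
\]
For small $q$, Lemma~\ref{lem:sym} shows that $a\bI\le\sig\le b\bI$ and that $\bM$ is a symmetric, uniformly positive-definite martingale. Since $\Lam_t=\bD\tilde\bL_t^{-1}=\tilde\bL_t^{-\top}\bD$, identity \eqref{eq:plan} gives \eqref{eq:terminal}. So MDC holds by Lemma~\ref{lem:verify}. Now $\spd_t\ge a^2\|\bG_t^{-1}\|$, the process $\bG$ is continuous at $0$, and $\bG_0=\tilde\bL_0\tilde\bL_0^\top$. Let $q\downarrow0$.
\end{proof}

Call a pair $(\beta,\mu)$ of positive numbers \emph{attainable} if
\begin{equation}\label{eq:X}
\bX=\begin{pmatrix}\alpha&0\\0&\delta\end{pmatrix}\oplus\begin{pmatrix}p&0\\p\beta&\mu\end{pmatrix}\in\cR_4
\end{equation}
for some $\alpha\in(0,2]$, $\delta>0$, and $p\in[1,2]$. The next lemma reduces $\mu$ by a large factor, at the cost of a constant factor in $\beta$.

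\begin{lemma}\label{lem:round}
Let $4\le s\le K/8$. If $(\beta,\mu)$ is attainable and $\beta\le K/(8s)$, then some $(\beta'',\mu'')$ with $\beta/8\le\beta''\le\beta$ and $\mu''\le2+\mu/s$ is attainable.
\end{lemma}

\begin{proof}
We use blocks of sizes $1,1,2$. For $\bv\in\dR^2$ with $\|\bv\|\le K$, let
\[
\Gam=\begin{pmatrix}1&0&0\\-K&K&0\\ \bv&-\bv&\bI\end{pmatrix},\qquad\text{so that}\qquad
\Gam^{-1}=\begin{pmatrix}1&0&0\\1&1/K&0\\0&\bv/K&\bI\end{pmatrix}.
\]
Then $\|\Gam\|\le1+2K$ and $\|\Gam^{-1}\|\le2$, so $\Gam\in\cR_4$. Average $\Gam$ with its conjugate by $\diag(1,-1,1,1)$, and average the result with the matrix $\bX$ of \eqref{eq:X}. This shows that $\cR_4$ contains
\[
\bY=\begin{pmatrix}\alpha'&0&0\\0&\delta'&0\\ \bv/2&0&\bB\end{pmatrix},\qquad
\bB=\begin{pmatrix}p'&0\\p'\beta'&\mu'\end{pmatrix}.
\]
Here $\alpha'=\frac{\alpha+1}2\le\frac32$, $\delta'=\frac{\delta+K}2$, $p'=\frac{p+1}2\le\frac32$, $\mu'=\frac{\mu+1}2$, and $\beta'=\frac{p\beta}{p+1}\in[\beta/2,\beta]$. These numbers do not depend on $\bv$. Put $\bw=(1,\beta')^\top$ and choose
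\[
\bv=2\sqrt{(1+\alpha'^2)(s^2-p'^2)}\;\bw .
\]
This choice is allowed, because $\|\bv\|\le4s(1+\beta)\le K$.

Let $\bZ=\chol(\bY\bY^\top+\diag(1,K^{-2},K^{-2},K^{-2}))$ and $\nu=(1+K^{-2})^{-1/2}$. Lemma~\ref{lem:plans}(iii), with $\bS=\diag(K^2,1,1,1)$ and $u=1-\nu^2$, gives $\nu\bZ\in\cR_4$. We have $Z_{11}=\sqrt{1+\alpha'^2}\le2$ and $Z_{21}=0$. The last diagonal block of $\bZ$ is the Cholesky factor of the Schur complement
\[
\bB\bB^\top+K^{-2}\bI+\frac{\bv\bv^\top}{4(1+\alpha'^2)}
=s^2\bw\bw^\top+\diag(K^{-2},\ \mu'^2+K^{-2}).
\]
Hence $Z_{33}^2=s^2+K^{-2}$ and $Z_{43}=s^2\beta'/Z_{33}$. The number $Z_{44}^2$ is the minimum of this quadratic form over vectors with second coordinate $1$. Evaluating at $(-\beta',1)$ gives $Z_{44}^2\le\mu'^2+(1+\beta'^2)K^{-2}\le\mu'^2+1$.

Average $\nu\bZ$ with its conjugate by $\diag(-1,-1,1,1)$, which removes the lower-left $2\times2$ block. Then take the convex combination of the result and $\bI$, with weights $\vartheta=1/(\nu Z_{33})<1$ and $1-\vartheta$. We obtain a matrix of the form \eqref{eq:X}, with
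\[
\alpha''\le1+\frac2s\le2,\qquad p''=2-\vartheta,\qquad
p''\beta''=\frac{s^2\beta'}{s^2+K^{-2}},\qquad\mu''\le1+\frac{\mu'+1}s\le2+\frac\mu s .
\]
In particular, $\beta'/4\le\beta''\le\beta'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:many}]
Let $k=\lceil\sqrt{\log K}\rceil$, $s=K^{1/k}$, and $\beta_0=K/(8s)$. For large $K$, we have $4\le s\le K/8$. The matrix $\left(\begin{smallmatrix}1&0\\\beta_0&\beta_0\end{smallmatrix}\right)$ has singular values in $[\frac12,K]$, so $(\beta_0,\beta_0)$ is attainable. Applying Lemma~\ref{lem:round} $k$ times gives a matrix $\bX$ as in \eqref{eq:X} with
\[
\mu\le\frac83+\frac{\beta_0}{s^k}\le4,\qquad\beta\ge8^{-k}\beta_0=Ke^{-O(\sqrt{\log K})}.
\]

Let $N=\lceil\log K\rceil\ge2$ and $m=\lfloor(n-1)/(N+2)\rfloor$. Divide the first $2m$ coordinates of $\dR^n$ into consecutive pairs $H_0,\dots,H_{m-1}$, and call the next $mN+1$ coordinates $c_0<\dots<c_{mN}$. For $1\le j\le N$, let $\bR_j$ have a copy of $\bX$ on each of the disjoint sets
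\[
H_i\cup\{c_{iN+j-1},c_{iN+j}\},\qquad0\le i<m,
\]
and be the identity on the remaining coordinates. By Lemma~\ref{lem:plans}, $\bR=N^{-1}\sum_j\bR_j\in\cR_n$. The coordinates $c_0,\dots,c_{mN}$ carry a direct summand of $\bR$. It is bidiagonal, with diagonal entries in $(0,4]$ and subdiagonal entries at least $\beta/N$. The lower-left entry of its inverse therefore has modulus at least $\frac14(\beta/(4N))^{mN}$. By Lemma~\ref{lem:plans}(iv),
\[
\gamma_-(\kappa)\ge\frac{2N}{N+2}\log\frac\beta{4N}=2\log\kappa-O(\sqrt{\log\kappa}).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:speed}}

In the market of Proposition~\ref{prop:one}, $\spd_t\to1/\lambda_{\min}(\bG_\tau)$ as $t\uparrow\tau$. Letting $\e_0\uparrow\e$ in \eqref{eq:small}, we find that for all $n$ and all $r\in(0,1)$,
\begin{equation}\label{eq:lower}
\Spd_n(\kappa)^{-1/2}\le\Big|\cos\Big(\frac\e\pi\log\frac{1+r}{1-r}\Big)\Big|+\frac{\sqrt\kappa\,r^n}{\sqrt{1-r^{2n}}}.
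\end{equation}
By Theorem~\ref{thm:env}, Proposition~\ref{prop:upper} applies to every market in the definition of $\Spd_n(\kappa)$.

(i) For the lower bound, take $r=\tanh(\pi^2/(4\e))$ in \eqref{eq:lower}. The upper bound follows from Proposition~\ref{prop:upper}(i).

(ii) The lower bound follows from (i), since $\log\coth x\ge2e^{-2x}$. For the upper bound, we have $\e\le\frac12$. Take
\[
1-r=10e^\pi e^{-\pi^2/(2\e)}<0.012
\]
in Proposition~\ref{prop:upper}(ii). Then $\theta=\pi/2-\e$ and $\cos\theta=\sin\e>\sinh(\e/2)$. Hence
\[
\gamma_+(\kappa)\le-2\log r\le2(1-r)/r\le500e^{-\pi^2/(2\e)}.
\]

(iii) Combine (i) with Proposition~\ref{prop:many}.

(iv) Write $\e_n=\log\kappa_n$. If $\ell<\pi^2/2$, take $r=1-\e_n/n$ in Proposition~\ref{prop:upper}(ii). Then $\theta\to\ell/\pi$ and $r^n\to1$, so $\limsup\Spd_n(\kappa_n)\le\sec^2(\ell/\pi)$. This settles the case $\ell=0$, because constant volatility gives $\Spd_n\ge1$. If $\ell>0$, let $0<\ell'<\min\{\ell,\pi^2/2\}$ and take $r=1-e^{-\ell'/\e_n}$ in \eqref{eq:lower}. Then $n(1-r)\to\infty$, so $r^n\to0$, and the cosine tends to $\cos(\ell'/\pi)$. Thus $\liminf\Spd_n(\kappa_n)\ge\sec^2(\ell'/\pi)$. Let $\ell'\uparrow\min\{\ell,\pi^2/2\}$. \qed

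\section{Proofs for the martingale dual condition}\label{app:mdc}

\subsection{Proof of Theorem~\ref{thm:mdc}}

All indices satisfy $k\ge k_0$, where $k_0$ will be taken large. Limits are as $k\to\infty$, and implied constants do not depend on $k_0$.

\emph{Step 1: the matrices.} Put $b_k=k^3-\frac12(k+1)^3$ and $m_k=2^k/(k(k+1))$. Define
\[
\bA_k=\begin{pmatrix}1&k^3\\k^3&2^k(1+\frac1k)\end{pmatrix},\qquad
\bB_k=k^3\begin{pmatrix}\frac14&b_k\\b_k&\frac{m_k}2\end{pmatrix},\qquad
\bB_k'=\frac1{\frac12-k^{-3}}\begin{pmatrix}\frac14&0\\0&\frac{m_k}2\end{pmatrix}.
\]
For large $k_0$, all of these are at least $\frac12\bI$. Comparing entries gives
\begin{equation}\label{eq:split}
\bA_k=\tfrac12\bA_{k+1}+k^{-3}\bB_k+(\tfrac12-k^{-3})\bB_k' .
\end{equation}
Let $\bD_k=\diag(1,k^22^{-k})$. Then $\bB_k'\bD_k\to\diag(\frac12,1)$. The matrix $k^{-3}\bB_k\bD_k$ has entries $O(k^3)$, and its determinant tends to $\frac18$. Consequently,
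\begin{equation}\label{eq:BD}
\|\bB\bD_k\|=O(k^6),\qquad\|(\bB\bD_k)^{-1}\|=O(1),\qquad\bB\in\{\bB_k,\bB_k'\}.
\end{equation}
Next, let
\[
\bV_k=\be_1\be_1^\top+\sum_{j\ge k}j^{-2}\bA_j^{-2}.
\]
The $(1,1)$, $(1,2)$, and $(2,2)$ entries of $\bA_j^{-2}$ are asymptotic to $1$, $-j^32^{-j}$, and $j^64^{-j}$. So the corresponding entries of $\bV_k$ are $1+O(1/k)$, $O(k2^{-k})$, and $(\frac43+o(1))k^44^{-k}$. It follows that
\begin{equation}\label{eq:V}
\bD_k^{-1}\bV_{k+1}\bD_k^{-1}\to\diag(1,\tfrac13),\qquad\tr(\bV_k\bA_k)=O(1).
\end{equation}

\emph{Step 2: the depth.} Let $t_{k_0}=0$, $t_{k+1}=t_k+k^{-2}+8^{-k}$, $t_*=\lim t_k$, and $T=2t_*$. Note that $t_*-t_k=O(1/k)$. Stage $k$ is the interval $[t_k,t_{k+1}]$. It consists of a \emph{wait} of length $k^{-2}$ followed by a \emph{draw} of length $8^{-k}$.

Stage $k_0$ is always reached. If stage $k$ is reached, then $\bM=\bA_k$ during the wait. The increment of $W^1$ over the draw selects $\bM_{t_{k+1}}$ from $\bA_{k+1},\bB_k,\bB_k'$, with the probabilities in \eqref{eq:split}. During the draw, $\bM_t=\E[\bM_{t_{k+1}}\mid\sF^{\bW}_t]$. If $\bA_{k+1}$ is selected, stage $k+1$ is reached. Otherwise $\bM$ \emph{stops}, and stays constant until $T$.

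Let $\Omega_k$ be the event that stage $k$ is reached, so that $\mathbb P(\Omega_k)=2^{k_0-k}$. Let $\tau_k$ equal $t_k$ on $\Omega_k$ and $T$ elsewhere. These stopping times increase and are eventually equal to $T$, and $\bM_{\cdot\wedge\tau_k}=\bM_{\cdot\wedge t_k}$ is a bounded martingale. Thus $\bM\ge\frac12\bI$ is a local martingale on $[0,T]$. By monotone convergence,
\begin{equation}\label{eq:defect}
\E\bM_{t_*}=\bM_0-\lim_k\mathbb P(\Omega_k)\bA_k=\bM_0-2^{k_0}\be_2\be_2^\top .
\end{equation}

\emph{Step 3: the market.} Set $\bC=\bV_{k_0}$. On $\Omega_k$, let $\bE_k$ be the integral of $\bM_t^{-2}$ over the draw of stage $k$, so that $\mathbf 0\le\bE_k\le4\cdot8^{-k}\bI$. Put $\bE_{k_0-1}=\mathbf 0$. On $\Omega_k$, during the wait of stage $k$, set
\[
\sig_t^2=\bI-k^2\bA_k\bE_{k-1}\bA_k .
\]
In all other cases with $t\le t_*$, set $\sig_t=\bI$. The subtracted matrix is known at time $t_k$, is positive semidefinite, and has norm $O(k^22^{-k})$. So $\frac12\bI\le\sig\le\bI$ on $[0,t_*]$ for large $k_0$. The wait of stage $k$ lowers $\Sig$ by $k^{-2}\bA_k^{-2}-\bE_{k-1}$, and the draw lowers it by $\bE_k$. By induction,
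\begin{equation}\label{eq:Sigk}
\Sig_{t_k}=\bV_k-\bE_{k-1},\qquad\Sig_{t_{k+1}}=\bV_{k+1}-\bE_k\qquad\text{on }\Omega_k .
\end{equation}

Suppose that $\bM$ stops in stage $k$ at $\bB\in\{\bB_k,\bB_k'\}$. Then
\[
\bD_k^{-1}\Sig_{t_*}\bD_k^{-1}=\bD_k^{-1}\bV_{k+1}\bD_k^{-1}-\bD_k^{-1}\bE_k\bD_k^{-1}
-(t_*-t_{k+1})(\bB\bD_k)^{-1}(\bB\bD_k)^{-\top}.
\]
The second term is $O(2^{-k})$, and the third is $O(1/k)$ by \eqref{eq:BD}. By \eqref{eq:V}, we get $\frac14\bD_k^2\le\Sig_{t_*}\le2\bD_k^2$ for large $k_0$. On $(t_*,T]$, let
\[
\sig_t=\bS:=(\bB\Sig_{t_*}\bB/t_*)^{1/2}.
\]
Then \eqref{eq:terminal} holds. Since $t_*=O(1/k_0)$, \eqref{eq:BD} gives $\bS\ge\bI$ for large $k_0$, and we now fix $k_0$. It also gives $\|\bS\|=O(k^6t_*^{-1/2})$. The probability of stopping in stage $k$ is $2^{k_0-k-1}$, so $\bS$ has all moments. This proves (i).

\emph{Step 4: optimality.} The local martingale \eqref{eq:locmart} with $\bN=\bM$ is bounded on $[0,t_k]$. Hence
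\[
\tr(\bC\bM_0)=\E\int_0^{t_k}\tr(\sig_t^2\Lam_t)\dd t+\E\tr(\Sig_{t_k}\bM_{t_k}).
\]
Off $\Omega_k$, the depth is constant after $t_k$, so \eqref{eq:terminal} gives $\tr(\Sig_{t_k}\bM_{t_k})=\int_{t_k}^T\tr(\sig_t^2\Lam_t)\dd t$. On $\Omega_k$, we have $0\le\tr(\Sig_{t_k}\bM_{t_k})\le\tr(\bV_k\bA_k)=O(1)$ by \eqref{eq:Sigk} and \eqref{eq:V}. Therefore
\[
\tr(\bC\bM_0)=\E\int_0^{\tau_k}\tr(\sig_t^2\Lam_t)\dd t+O(\mathbb P(\Omega_k)).
\]
Letting $k\to\infty$ gives \eqref{eq:slack}. Lemma~\ref{lem:verify} and \eqref{eq:defect} now prove (ii).

Since $\bM\notin\cM$, every $\bN\in\cM$ has $g(\bN)>g(\bM)$. On the other hand, $\bM_{\cdot\wedge t_k}\in\cM$, and $\bA_k^{-1}\le2\bI$ gives
\[
g(\bM_{\cdot\wedge t_k})\le g(\bM)+\E\Big[\mathbf 1_{\Omega_k}\int_0^T\tr(\sig_t^2)\dd t\Big]\longrightarrow g(\bM).
\]
This proves (iii). \qed

\subsection{Proof of Proposition~\ref{prop:commuting}}\label{app:commuting}

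Work in the common eigenbasis.

(i) The functional $g$ is invariant under conjugation by sign matrices, and its minimizer is unique by Lemma~\ref{lem:verify}. So $\bM$ is diagonal, and each diagonal entry is a scalar martingale satisfying \eqref{eq:terminal}. The proof of Proposition~\ref{prop:upper}(i) does not use the dimension of $\bW$, so it applies to each entry with $n=1$.

(ii) Consider one coordinate, and put $t_*=T/2$. Following \cite{cdf}, solve
\[
y_t=\E\Big[S\sqrt{t_*}+\int_t^{t_*}\frac{\sigma_s^2}{2\max\{y_s,\sqrt{t_*}\}}\dd s\Bigm|\sF^{\bW}_t\Big],\qquad0\le t\le t_* .
\]
The terminal value is square integrable, and the driver is bounded and Lipschitz, so there is a square-integrable solution \cite{pp}. Since $S\ge1$, we have $y\ge\sqrt{t_*}$, and the maximum may be dropped. Put
\[
\Sigma_t=C\exp\Big(-\int_0^t\frac{\sigma_s^2}{y_s^2}\dd s\Big),\qquad M_t=\frac{y_t}{\sqrt{\Sigma_t}}\qquad(t\le t_*),
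\]
and keep $M$ constant after $t_*$. On $[0,t_*]$ we have $\mathrm dM_t=\Sigma_t^{-1/2}(\mathrm dy_t+\frac{\sigma_t^2}{2y_t}\dd t)$, and $\Sigma^{-1/2}$ is bounded. So $M$ is a martingale, and $M\ge\sqrt{t_*/C}$. Moreover, $\dot\Sigma_t=-\sigma_t^2/M_t^2$ on $[0,t_*]$ and $\Sigma_{t_*}=t_*S^2/M_{t_*}^2$, which gives \eqref{eq:terminal}. Apply Lemma~\ref{lem:verify} to the diagonal matrix of these martingales. \qed

\end{document}
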